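# A flatness theorem for the mixed postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed postman problem asks for a cheapest closed walk covering every edge and arc of a strongly connected mixed graph. We prove that a solution of its flow relaxation is a convex combination of postman tours whenever it exceeds the covering requirements by at least 4 on every cut. No constant below 2 has this property. We also prove that meeting all $T$-cuts of a directed graph with an integral circulation has integrality gap at most 2, and we deduce a bound on the additive gap of the postman relaxation. Both theorems give polynomial algorithms, with a loss of a factor $1+\epsilon$ for any fixed $\epsilon>0$. The same method shows that the cut conditions of Hoffman and Seymour describe the cone of cycles of a mixed graph with $m$ edges and arcs within a factor $O(\log m)$. In contrast, deciding whether the flow relaxation is integral, with or without odd-cut constraints, is coNP-complete.

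*2020 Mathematics Subject Classification:* 05C21, 05C45, 90C35, 90C57.

*Keywords and phrases:* circulation, integer hull, mixed graph, odd cut, postman problem, sums of cycles.

## 1 Introduction

A postman who serves both one-way and two-way streets has two reasons to repeat a street. He must leave each region as often as he enters it, and he must cross its boundary an even number of times. The first condition alone leads to network flows and the second alone to matchings, and in each case linear programming describes the tours exactly [4]. Together they give the NP-hard *mixed postman problem* [15]. The best published approximation ratio that we know of is $\frac32$ [16]; see also [2].

Zaragoza Martínez [23] proved that the flow relaxation and the cut relaxation of this problem are equivalent, and he gave new proofs that the former is half-integral, and integral when all degrees are even. He asked for which mixed graphs it is integral, before and after adding odd-cut constraints. Behind these questions is a more general one: how much of the convex hull of the tours can be recognized by looking at cuts?

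We give an answer that holds for all strongly connected mixed graphs. Our main result is that a fractional solution with a surplus of 4 on every cut is a convex combination of tours (Theorem 4.1.2). We call this a flatness theorem because, as in the geometry of numbers, enough room in every direction forces the presence of integer points. Here the room required does not grow with the dimension.

If the surplus is a circulation, only odd cuts matter. This gives a directed counterpart, with a factor 2, of the $T$-join theorem of Edmonds and Johnson (Theorem 4.2.1), and an additive bound on the integrality gap that contains the even case (Theorem 4.2.2). We then show that both integrality questions of [23] are coNP-complete (Theorem 4.4.1), so neither has a good characterization unless NP = coNP. Finally, we give an approximate common generalization of the theorems of Hoffman and Seymour on sums of cycles (Theorem 5.1). We do not determine the best constants, and we claim no improvement of the ratio $\frac32$ on general graphs.

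Our main tool comes from the theory of modulo orientations, developed by Thomassen [19] and by Lovász, Thomassen, Wu and Zhang [10], and recently sharpened by Jafari [8] and Naserasr [12]. The existence statements of Section 3 should be regarded as weighted forms of these recent results, and we do not claim them as new. We prove them because we need real weights, $T$-cuts, and a running time. The use of vertex splitting for odd cuts follows Zhang [24]. Our contribution is the passage from modular flows to the integer hull of the postman problem and to mixed cycles.

The closest results on correcting a fractional circulation are the constant integrality gap for the asymmetric travelling salesman problem [18] and the strong thin tree theorem [13]. In particular, [18] implies that the additive gap of the postman relaxation is at most a large constant times the Held–Karp bound. Theorem 4.2.2 gives the constant 2, and replaces the Held–Karp bound by a program involving only the odd cuts.

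## 2 Preliminaries

Let $M=(V,E,A)$ be a mixed graph with edges $E$ and arcs $A$. We call the elements of $E\cup A$ *links*. Parallel links are allowed and loops are discarded. For $\emptyset\ne S\subsetneq V$, the *cut* $\delta(S)$ consists of the links with exactly one end in $S$, and $\delta^+(S)$ and $\delta^-(S)$ consist of the arcs leaving and entering $S$. If $T\subseteq V$ has even size and $|S\cap T|$ is odd, then $\delta(S)$ is a *$T$-cut*. We write $\chi^U$ for the characteristic vector of $U$, and $x(U)=\sum_{u\in U}x_u$.

Give each edge a reference orientation. The *boundary* $\partial x\in\mathbb R^V$ of a real vector $x$ on the links is outflow minus inflow, and $x$ is a *circulation* if $\partial x=0$. For real vectors, $b\equiv b' \pmod L$ means that every entry of $b-b'$ is an integer multiple of $L$.

The directed graph $\vec M$ arises from $M$ by replacing each edge $e$ with opposite arcs $e^+$ and $e^-$. The *flow relaxation* $\mathcal Q(M)$ is the set of circulations $x$ of $\vec M$ that satisfy

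$$x\ge 0,\qquad x_a\ge 1\ \ (a\in A),\qquad x_{e^+}+x_{e^-}\ge 1\ \ (e\in E).\tag{1}$$

When $M$ is strongly connected, the integer points of $\mathcal Q(M)$ are the incidence vectors of its postman tours. We call them *tours*, and we denote their convex hull by $\mathcal P(M)$. Costs are nonnegative vectors on the arcs of $\vec M$, so the two directions of an edge may have different costs.

The *surplus* of $x$ is the vector $\sigma^x$ given by $\sigma^x_a=x_a-1$ for $a\in A$ and $\sigma^x_e=x_{e^+}+x_{e^-}-1$ for $e\in E$. Let $T(M)$ be the set of vertices of odd degree. The $T(M)$-cuts are the cuts of odd size, or *odd cuts*. Let $\mathcal O(M)$ be the set of $x\in\mathcal Q(M)$ with $\sigma^x(\delta(S))\ge1$ for all odd cuts. Then $\mathcal P(M)\subseteq\mathcal O(M)\subseteq\mathcal Q(M)$.

We use the following known results.

**Theorem 2.1 (Edmonds and Johnson [4], Win [22]; see [23, Theorem 4.2.2])** *If $M$ is strongly connected and $T(M)=\emptyset$, then $\mathcal Q(M)$ is integral.*

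**Theorem 2.2 (see [23, Theorem 4.2.1])** *The fractional entries of an extreme point of $\mathcal Q(M)$ occur only on edges of zero surplus.*

**Theorem 2.3 (Integrality of flows [5])** *If $\partial g$ is integral, then $g$ is a convex combination of integral vectors $g'$ with $\partial g'=\partial g$ and $\lfloor g\rfloor\le g'\le\lceil g\rceil$.*

To *split off* two edges $uz$ and $zv$ is to replace them with one edge $uv$.

**Theorem 2.4 (Lovász [9])** *Let $z$ be a nonisolated vertex of an undirected graph whose degrees are all even. Then some pair of edges at $z$ can be split off without changing the edge-connectivity between any two vertices other than $z$.*

We also need some facts on electrical networks [11]. Give the edges of a connected graph positive conductances $\gamma_e$, and let $L^\dagger$ be the pseudoinverse of the weighted Laplacian. If $\beta(V)=0$ and $\pi=L^\dagger\beta$, then the *electrical flow* $\psi_{uv}=\gamma_{uv}(\pi_u-\pi_v)$ has boundary $\beta$. Its *energy* $\beta^\top L^\dagger\beta$ is the minimum of $\sum_e\psi_e^2/\gamma_e$ over all $\psi$ with boundary $\beta$. The *effective resistance* $R_e$ of $e=uv$ is the energy of $\chi^{\{u\}}-\chi^{\{v\}}$, and it is at least $1/\gamma(\delta(\{u\}))$.

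By Kirchhoff's theorem, $p_e=\gamma_eR_e$ is the probability that $e$ lies in a spanning tree chosen with probability proportional to the product of its conductances. In a disconnected graph these notions are applied to each component. In statements about running times, all data are rational.

## 3 Flows with prescribed residues

In this section $G=(V,E)$ is an undirected graph with $n$ vertices and $m$ edges, $w\in\mathbb R^E_+$, and $0<\epsilon\le1$ is fixed. We look for a flow bounded by $w$ whose boundary is prescribed modulo 2.

### 3.1 A contractible subgraph

We first find a subgraph in which every admissible boundary can be realized.

**Lemma 3.1.1** *Suppose that $n\ge2$ and $w(E)\ge n-1$. In polynomial time we can find a connected subgraph $H$ with at least one edge, and conductances between $\frac12m^{-5/\epsilon}$ and $1$ on its edges, such that $p_e\le(1+\epsilon)w_e$ for every edge $e$ of $H$.*

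*Proof:* Put $\eta=\epsilon/3$, $q=1-\eta$, and $k=\lfloor\eta^{-2}\ln m\rfloor+1$. Start with all conductances equal to 1. While some edge has $p_e>(1+\epsilon)w_e$, multiply its conductance by $q$, and delete the edge if this has now happened to it $k$ times. There are at most $mk$ steps, and $q^k\ge\frac12m^{-5/\epsilon}$. It suffices to show that some edge survives, since its component then serves as $H$.

Let $Z$ be the sum, over the maximal forests of the current graph, of the product of their conductances. Initially $Z\le m^{n-1}$. A decrease on $e$ multiplies $Z$ by

$$1-\eta p_e\le \exp(-\eta(1+\epsilon)w_e)\le q^{(1+\eta)w_e},\tag{2}$$

where we used $-\ln q\le\eta/(1-\eta)$ and $(1+\eta)/(1-\eta)\le1+\epsilon$. Deleting a bridge multiplies $Z$ by $q^{-k}$, and this happens at most $n-1$ times. Deleting any other edge decreases $Z$. If all edges were deleted, we would end with

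$$1=Z\le m^{n-1}q^{(1+\eta)k\,w(E)}q^{-k(n-1)}\le\left(mq^{\eta k}\right)^{n-1}<1,$$

a contradiction. □

**Lemma 3.1.2** *Let $H$ be as in Lemma 3.1.1, and let $b\in\mathbb R^{V(H)}$ have an even integer sum. In polynomial time we can find $\psi\in\mathbb R^{E(H)}$ with $|\psi|\le(1+\epsilon)^2w$ and $\partial\psi\equiv b\pmod 2$.*

*Proof:* Choose $\beta\equiv b\pmod2$ with sum zero and $\|\beta\|_1\le4n$. Routing $\beta$ along a spanning tree shows that its energy is $O(n^3m^{5/\epsilon})$. Let $\pi=L^\dagger\beta$. If an edge $e$ has ends $u$ and $v$ with $\pi_u-\pi_v>(1+\epsilon)R_e$, subtract $2(\chi^{\{u\}}-\chi^{\{v\}})$ from $\beta$. This preserves the congruence and changes the energy by

$$-4(\pi_u-\pi_v)+4R_e<-4\epsilon R_e\le-4\epsilon/m.\tag{3}$$

After polynomially many steps no such edge remains. The electrical flow then satisfies $|\psi_e|\le(1+\epsilon)\gamma_eR_e\le(1+\epsilon)^2w_e$. □

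### 3.2 All cuts and $T$-cuts

We say that $w$ is *partition-connected* if, for every $k$ and every partition of $V$ into $k$ nonempty parts, the edges between different parts have total weight at least $k-1$. This holds if every cut has weight at least 2.

**Theorem 3.2.1 (compare [8, 12])** *Suppose that one of the following holds:*

*(i) $w$ is partition-connected and $b\in\mathbb R^V$ has an even integer sum;*

*(ii) $b=\chi^T$, where $|T|$ is even and every $T$-cut has weight at least 2.*

*Then there is $\psi\in\mathbb R^E$ with $|\psi|\le w$ and $\partial\psi\equiv b\pmod2$. With $|\psi|\le(1+\epsilon)w$ in place of $|\psi|\le w$, such a vector can be found in polynomial time.*

*Proof:* We construct $\psi$ with $|\psi|\le(1+\epsilon)^3w$, which suffices after renaming $\epsilon$. The construction also applies to real data. The exact bound follows by letting $\epsilon$ tend to zero, since the congruence defines a closed set. In both cases we use induction on $n$, the case $n=1$ being trivial.

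Whenever $w(E)\ge n-1$, we can perform the following *contraction step*. Take $H$ from Lemma 3.1.1, and contract it to a vertex with prescribed boundary $b(V(H))$. Let $\psi'$ solve the smaller problem, and extend it by zero to $G$. Then $b-\partial\psi'$ is even at each vertex outside $H$, and has an even sum on $V(H)$. Lemma 3.1.2 completes $\psi'$ to a solution. Each edge receives flow at most once, so the errors do not accumulate.

In case (i), the partition into singletons gives $w(E)\ge n-1$, and contraction preserves the hypothesis. Hence contraction steps suffice.

In case (ii), we first round the weights, once, before starting the induction. Put $N=\lceil m/\epsilon\rceil$ and

$$w'_e=\frac1N\left\lfloor(1+\epsilon)N\min\{w_e,2\}\right\rfloor.$$

Then $w'\le(1+\epsilon)w$, and each $T$-cut has new weight at least $2(1+\epsilon)-m/N\ge2$. Replace $e$ with $2Nw'_e$ parallel edges of weight $1/(2N)$. The new graph has polynomial size and even degrees.

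If $T=V$, every vertex is incident with weight at least 2, so the total weight is at least $n$. We perform a contraction step, which preserves (ii) and the even degrees.

Otherwise choose $z\notin T$. Split off all edges at $z$ by Theorem 2.4, testing the pairs with maximum flow computations, and delete $z$. A solution in the resulting graph gives one in the original graph by routing through $z$.

It remains to check that splitting preserves (ii). Before the splitting, call two vertices equivalent if no cut of weight less than 2 separates them. The classes are the components left by deleting the edges of weight less than 2 from a Gomory–Hu tree [5]. None of these tree edges defines a $T$-cut, so each class contains an even number of vertices of $T$. After the splitting, a cut of weight less than 2 still separates no two equivalent vertices. Therefore it is not a $T$-cut. □

## 4 The postman polyhedron

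In this section $M$ is a strongly connected mixed graph.

### 4.1 Flatness

The following lemma separates a fractional solution into two parts that can be rounded independently. Neither part needs to be integral. It is enough that their boundaries are integral and have the right parity.

**Lemma 4.1.1** *Let $x\in\mathcal Q(M)$. Suppose that $\varphi\ge0$, that $x-\varphi$ satisfies (1), and that $\partial\varphi\equiv\chi^{T(M)}\pmod2$. Then $x\in\mathcal P(M)$. Given $\varphi$ and costs $c$, a tour of cost at most $c^\top x$ can be found in polynomial time.*

*Proof:* The vector $\beta=\partial\varphi$ is integral. Consider the polyhedra

$$\mathcal R=\{y\ge0:\partial y=\beta\},\qquad \mathcal R'=\{y\text{ satisfying (1)}:\partial y=-\beta\}.\tag{4}$$

The first is integral by Theorem 2.3. If $\beta=0$, the second is integral by Theorem 2.1. Otherwise add a vertex $r$ to $M$, with $\beta_v$ arcs from $v$ to $r$ when $\beta_v>0$, and $-\beta_v$ arcs from $r$ to $v$ when $\beta_v<0$. The resulting mixed graph $M'$ is strongly connected and has even degrees. The polyhedron $\mathcal R'$ is the face of $\mathcal Q(M')$ on which all new arcs have value 1. Hence it is integral in this case too.

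The sum of an integer point of $\mathcal R$ and an integer point of $\mathcal R'$ is a tour. Therefore $x=\varphi+(x-\varphi)\in\mathcal R+\mathcal R'\subseteq\mathcal P(M)$. To obtain a tour of cost at most $c^\top x$, add optimal extreme points of $\mathcal R$ and $\mathcal R'$. □

**Theorem 4.1.2** *Let $x\in\mathcal Q(M)$. If*

$$\sigma^x(\delta(S))\ge4\quad\text{for all }\emptyset\ne S\subsetneq V,\tag{5}$$

*or more generally if $\frac12\sigma^x$ is partition-connected on the underlying graph of $M$, then $x\in\mathcal P(M)$. If (5) holds with $4+\epsilon$ in place of 4, for a fixed $\epsilon>0$, then for any costs $c$ a tour of cost at most $c^\top x$ can be found in polynomial time.*

*Proof:* For each arc $g$ of $\vec M$ arising from a link $e$, put $s_g=x_g\sigma^x_e/(1+\sigma^x_e)$. Then $x-s$ satisfies (1), and the entries of $s$ belonging to $e$ add up to $\sigma^x_e$. Apply Theorem 3.2.1(i) to the underlying graph of $\vec M$, with its arcs as the reference orientation, and with

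$$w=\tfrac12s,\qquad b=\chi^{T(M)}-\tfrac12\partial s.\tag{6}$$

Here $b(V)=|T(M)|$ is even. For the resulting $\psi$, the vector $\varphi=\frac12s+\psi$ satisfies $0\le\varphi\le s$ and $\partial\varphi\equiv\chi^{T(M)}\pmod 2$. Lemma 4.1.1 applies.

For the algorithm, keep the same $b$, take $w=2s/(4+\epsilon)$, and find $\psi$ with $|\psi|\le(1+\frac\epsilon4)w=\frac12s$. □

The cut relaxation of the mixed postman problem is the image of $\mathcal Q(M)$ under $x_e=x_{e^+}+x_{e^-}$ [23, Theorem 4.1.2]. This map preserves surplus and takes tours to tours. Hence (5) also guarantees membership in the integer hull of that formulation.

### 4.2 Odd cuts

Edmonds and Johnson [4] proved that a nonnegative vector with weight at least 1 on every $T$-cut of an undirected graph dominates a convex combination of $T$-joins. In a directed graph, the natural way to correct parities without disturbing the balance is to add a circulation. This leads to the system

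$$z\ge0,\qquad\partial z=0,\qquad z(\delta^+(S))\ge1\ \text{ whenever }|S\cap T|\text{ is odd}.\tag{7}$$

Its integral solutions are the collections of closed walks that divide the vertex set into components, each containing an even number of vertices of $T$. Since $z(\delta^+(S))=\frac12z(\delta(S))$ for a circulation, we can optimize over (7) in polynomial time using minimum $T$-cuts [14].

**Theorem 4.2.1** *Let $D$ be a directed graph and let $T\subseteq V(D)$ have even size. If $z$ satisfies (7), then $2z$ is a convex combination of integral solutions of (7). For nonnegative costs and fixed $\epsilon>0$, an integral solution of cost at most $(2+\epsilon)c^\top z$ can be found in polynomial time.*

*Proof:* Every $T$-cut has $z$-weight at least 2. Let $\psi$ be given by Theorem 3.2.1(ii) with $w=z$. Then

$$2z=(z+\psi)+(z-\psi).\tag{8}$$

Both terms are nonnegative, and their boundaries are $\beta$ and $-\beta$, where $\beta\equiv\chi^T\pmod 2$. By Theorem 2.3, $2z$ is a convex combination of sums $y+y'$ of nonnegative integral vectors with $\partial y=\beta=-\partial y'$. Each such sum is a circulation. If $|S\cap T|$ is odd, then $\beta(S)\ne0$, so $y$ is positive on some arc of $\delta(S)$. Hence $y+y'$ satisfies (7).

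For the algorithm, find $\psi$ with $|\psi|\le(1+\frac\epsilon2)z$ and use $(1+\frac\epsilon2)z\pm\psi$. Then choose $y$ and $y'$ by two minimum cost flow computations. □

Let $\mathrm{OPT}(M,c)$ and $\mathrm{LP}(M,c)$ be the minimum costs over $\mathcal P(M)$ and $\mathcal Q(M)$. Let $\tau(M,c)$ be the minimum cost of a solution of (7) for $D=\vec M$ and $T=T(M)$.

**Theorem 4.2.2** *If $x\in\mathcal Q(M)$, and $z$ satisfies (7) for $\vec M$ and $T(M)$, then $x+2z\in\mathcal P(M)$. Consequently*

$$\mathrm{LP}(M,c)\le\mathrm{OPT}(M,c)\le\mathrm{LP}(M,c)+2\tau(M,c).\tag{9}$$

*For fixed $\epsilon>0$, a tour of cost at most $\mathrm{LP}(M,c)+(2+\epsilon)\tau(M,c)$ can be found in polynomial time.*

*Proof:* Apply Lemma 4.1.1 to $x+2z$, with $\varphi=z+\psi$ from (8). For the algorithm, choose $x$ and $z$ optimally, and apply the lemma to $x+(2+\epsilon)z$ with $\varphi=(1+\frac\epsilon2)z+\psi$. □

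If all degrees are even, then $\tau=0$. In general, $\tau$ is at most the Held–Karp bound for a closed walk through all vertices, since that bound imposes the constraints of (7) on every cut.

### 4.3 Limits

We show that the constant in (5) is within a factor 2 of the best possible, and that even cuts cannot be omitted from (5). Let $M_0$ consist of the directed cycle $v_1v_2v_3v_4$ and the edges $v_1v_3$ and $v_2v_4$. The next argument is the one behind the zigzag inequalities of Corberán, Plana and Sanchis [3].

**Proposition 4.3.1** *The constant 4 in (5) cannot be replaced by a number smaller than 2.*

*Proof:* Let $0\le\alpha<1$. Give value $1+\alpha$ to the arcs of $M_0$, and value $\frac12$ to both directions of each edge. This vector $x$ lies in $\mathcal Q(M_0)$ and has surplus at least $2\alpha$ on every cut.

Suppose that $x$ is a convex combination of tours. Each of them traverses both edges exactly once. Let $z_i$ be the surplus of such a tour on the arc leaving $v_i$. Conservation at $v_i$ shows that $z_i-z_{i-1}$ is odd, and conservation at $\{v_1,v_3\}$ gives $z_1+z_3=z_2+z_4$. One side of this equation has two odd terms, so

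$$z_1+z_2+z_3+z_4\ge4.\tag{10}$$

For $x$ this sum is $4\alpha<4$, a contradiction. □

**Proposition 4.3.2** *For every $K$ there are a strongly connected mixed graph $M$ and a point of $\mathcal Q(M)\setminus\mathcal P(M)$ with surplus at least $K$ on every odd cut.*

*Proof:* We may assume that $K$ is an odd positive integer. Take vertices $s$ and $t$, and for each $i\in\mathbb Z_{3K}$ a path with new internal vertices

$$s\to u_{i1}\leftarrow w_{i1}\to u_{i2}\leftarrow\cdots\to u_{iK}\leftarrow w_{iK}\to t.$$

Add four parallel arcs from $u_{ij}$ to $w_{i+1,j}$, and two parallel edges between the same vertices. Add $4K$ arcs from $t$ to $s$. Let $x$ be $\frac43$ on the path arcs and 1 on the other arcs. On each edge, let $x$ be $\frac16$ in the direction from $u_{ij}$ to $w_{i+1,j}$, and $\frac56$ in the other direction.

Then $x\in\mathcal Q(M)$, the graph is strongly connected, and $T(M)=\{s,t\}$. Each odd cut meets all $3K$ paths, so it has surplus at least $K$.

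Suppose that $x$ is a convex combination of tours, and let $z$ be the surplus of one of them. Then $z$ vanishes outside the paths. The net flow from $u_{ij}$ to $w_{i+1,j}$ is therefore even, so $z$ has constant parity along each path. Let $a_i$ and $b_i$ be its values on the first and last arcs of path $i$, and let $Z_i$ be its sum over the $2K$ path arcs leaving $w_{i1},\dots,w_{iK}$. Conservation gives

$$\sum_ia_i=\sum_ib_i=K,\qquad Z_{i+1}=Z_i+a_i-b_i.\tag{11}$$

Some $a_i$ is odd, and for this index $Z_i\ge2K$. By (11), $Z_j\ge K$ for every $j$. But the corresponding sums for $x$ equal $2K/3$, a contradiction. □

### 4.4 Integrality

We now turn to the two characterization problems of [23].

**Theorem 4.4.1** *Deciding whether $\mathcal Q(M)$ is integral and deciding whether $\mathcal O(M)$ is integral are both coNP-complete, even when $M$ has exactly four vertices of odd degree.*

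*Proof:* A fractional extreme point, together with tight constraints that determine it, certifies nonintegrality. The odd-cut constraints can be checked in polynomial time [14]. Hence both problems are in coNP.

The following problem is NP-complete [21]: given a connected graph $G=(W,F)$ and disjoint nonempty sets $R,B\subseteq W$, decide whether $G$ has two disjoint connected subgraphs containing $R$ and $B$, respectively. Choose $s\in R$ and $t\in B$, and put $n=|W|$ and $K=2|F|+2$.

Form a mixed graph $H$ by doubling each edge of $G$, adding $K$ arcs from $s$ to each other vertex of $R$, and adding $nK$ arcs from $t$ to each other vertex of $B$. All degrees in $H$ are even. Attach two copies of $H$ to $M_0$, identifying $(s,t)$ with $(v_1,v_3)$ in one and with $(v_2,v_4)$ in the other. The resulting $M$ is strongly connected, and $T(M)=\{v_1,v_2,v_3,v_4\}$.

We prove that $\mathcal O(M)$ is not integral if the subgraphs exist, and that they exist if $\mathcal Q(M)$ is not integral. This suffices, since integrality of $\mathcal Q(M)$ implies $\mathcal O(M)=\mathcal P(M)$.

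Suppose that the subgraphs exist. We may enlarge them until their vertex sets partition $W$. This divides $V(M)$ into four sets $V_i\ni v_i$, each inducing a strongly connected mixed graph. Inside each $V_i$ choose a circulation with surplus at least 1 on every link. Give value $\frac32$ to the arcs of $M_0$, and value $\frac12$ to both directions of every edge between different sets.

An odd cut either divides some $V_i$ or separates one of these sets from the other three. Hence the resulting vector $x$ lies in $\mathcal O(M)$. The number of edges between $V_1$ and $V_3$ is odd, and so is the number between $V_2$ and $V_4$. The proof of (10) therefore applies to every tour that traverses these edges exactly once. Thus $x\notin\mathcal P(M)$, and $\mathcal O(M)$ is not integral.

Conversely, let $x$ be a fractional extreme point of $\mathcal Q(M)$. By Theorem 2.2, $x$ is integral on the links of positive surplus. If these links met every odd cut, they would contain a $T(M)$-join. Taking one unit of $x$ on each link of this join would give a vector $\varphi$ as in Lemma 4.1.1, so $x$ would lie in $\mathcal P(M)$, which is impossible. Hence some odd cut $\delta(S)$ has zero surplus.

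We may assume that $S$ contains exactly one vertex $v_i$ of $M_0$. The three links of $M_0$ at $v_i$ then have zero surplus. Restrict $x$ to the copy of $H$ containing $v_i$. Its boundary vanishes outside $\{s,t\}$, and has absolute value at most 1 at $s$ and $t$. Let $X$ be the side of the cut in this copy that contains $s$, so that $t\notin X$.

The edges of $H$ contribute at most $2|F|$ in absolute value to the net flow out of $X$. Its arcs contribute exactly

$$K\,|R\setminus X|-nK\,|B\cap X|.\tag{12}$$

This multiple of $K$ has absolute value at most $2|F|+1<K$, so it is zero. Since $|R\setminus X|<n$, we get $R\subseteq X$ and $B\cap X=\emptyset$.

Let $X_0$ be the component of $G[X]$ containing $s$. The edges of $H$ leaving $X_0$ have zero surplus, and no arc of $H$ enters $X_0$. If a vertex of $R$ were outside $X_0$, the net flow out of $X_0$ would be at least $K-2|F|>1$. Hence $R\subseteq X_0$. In the same way, $B$ lies in one component of $G-X$. □

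## 5 Sums of cycles

Let $M$ be any mixed graph with $m\ge2$ links. A *cycle* is a closed trail that repeats no vertex and follows the direction of its arcs. Let $\mathcal C(M)\subseteq\mathbb R^{E\cup A}$ be the cone generated by the characteristic vectors of the cycles. Unlike the flow relaxation, this cone does not allow going back and forth along one edge. Every $x\in\mathcal C(M)$ is nonnegative and satisfies

$$x(\delta^+(S))\le x(\delta^-(S))+x(\delta(S)\cap E)\quad\text{for all }S,\tag{13}$$

$$x_e\le x(\delta(S)\setminus\{e\})\quad\text{for all }S\text{ and all }e\in\delta(S).\tag{14}$$

Hoffman [6] proved that (13) describes the cone for directed graphs, and Seymour [17] proved that (14) describes it for undirected graphs. For mixed graphs, Arkin and Papadimitriou [1] showed that membership is NP-complete; see also [7]. We prove that the two conditions remain approximately sufficient. The lifting of modular flows used in the proof goes back to Tutte [20].

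**Theorem 5.1** *Let $x\ge0$ satisfy (13) and (14), and suppose that its positive values on $E$ lie in $q$ intervals of the form $[2^j,2^{j+1})$, with $j\in\mathbb Z$. Then some $y\in\mathcal C(M)$ satisfies*

$$x\le y\le64\left(1+\min\{q,\ 2\log_2m+5\}\right)x.$$

*In particular the factor is always $O(\log m)$, and it is a constant when $x$ is constant on $E$.*

*Proof:* Call a circulation $f\in\mathbb R^{E\cup A}$ *admissible* if it is nonnegative on $A$. Then $|f|$ is a nonnegative combination of at most $m$ cycles, all following the signs of $f$. By (13) and Hoffman's circulation theorem, there is an admissible $f$ with $f=x$ on $A$ and $|f|\le x$ on $E$. Thus $x$ is a nonnegative combination of at most $m$ cycles, which account for $|f|$, and at most $m$ single edges.

For $\rho=2^j$, replace each coefficient $\lambda$ in this combination by 0 if $\lambda<\rho/(4m^2)$, and by $\min\{\lambda,\rho\}$ otherwise. Let $u^\rho$ and $f^\rho$ be the vectors obtained in this way from $x$ and $f$. Then $f^\rho$ is admissible, $|f^\rho|\le|f|$, and $|f^\rho|\le u^\rho\le x$, with $f^\rho=u^\rho$ on $A$. Summing each coefficient over all powers of 2 gives

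$$\sum_\rho u^\rho\le(2\log_2m+5)\,x.\tag{15}$$

Moreover, $x(U)\ge\rho$ implies $u^\rho(U)\ge\rho/2$ for every set $U$ of links. Indeed, either a term with coefficient at least $\rho$ meets $U$, or the total loss on $U$ is at most $2m\cdot m\cdot\rho/(4m^2)$.

Fix $\rho$ such that

$$F_\rho=\{e\in E:\rho\le x_e<2\rho,\ |f_e|<x_e/32\}$$

is nonempty. Let $T$ be the set of vertices of odd degree in $(V,F_\rho)$, and put $\theta=3\rho/8$. Let $w=\rho/4$ on $F_\rho$ and $w=u^\rho$ elsewhere. A $T$-cut contains an odd number of edges of $F_\rho$. If it contains at least three, its weight is at least $3\rho/4=2\theta$. If it contains one, its weight is at least $\rho/4+\rho/2=2\theta$ by (14).

After scaling by $\theta$, Theorem 3.2.1(ii) gives $\psi$ with $|\psi|\le w$ and $\partial\psi\equiv\theta\chi^T\pmod{2\theta}$. Put

$$h=f^\rho+\psi+\theta\chi^{F_\rho},\qquad g=\frac{2f^\rho-h}{2\theta}.\tag{16}$$

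Since $\partial\chi^{F_\rho}\equiv\chi^T\pmod2$, the vector $\partial g$ is integral. Let $g'$ be a random rounding of $g$ as in Theorem 2.3, with mean $g$, and put $\xi=h+2\theta g'$. Then $\xi$ is a circulation and $|\xi-2f^\rho|\le2\theta$.

Outside $F_\rho$ we have $h=f^\rho+\psi$ and $2\theta g=f^\rho-\psi$. Both are nonnegative on $A$, so $\xi$ is admissible. Rounding never reverses a sign, so for $e\notin F_\rho$,

$$\mathbb E|\xi_e|\le|f^\rho_e+\psi_e|+|f^\rho_e-\psi_e|\le2u^\rho_e.$$

For $e\in F_\rho$ we have $|f^\rho_e|<\rho/16$, and hence $|h_e-\theta|\le5\rho/16$. Since $\xi_e\equiv h_e\pmod{2\theta}$,

$$\frac{x_e}{32}\le\frac{\rho}{16}\le|\xi_e|\le2|f^\rho_e|+2\theta\le x_e.\tag{17}$$

Let $y^\rho=\mathbb E|\xi|\in\mathcal C(M)$, and take $y=32(|f|+\sum_\rho y^\rho)$, where the sum is over the at most $q$ nonempty sets $F_\rho$. Every link outside these sets has $32|f_e|\ge x_e$, so (17) gives $y\ge x$. The sets $F_\rho$ are disjoint, so $y\le32(2x+2\sum_\rho u^\rho)$. The result follows from (15) and $u^\rho\le x$. □

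## 6 Open problems

The best constant in (5) lies between 2 and 4, and we do not know its value. We also do not know whether the factor 2 in Theorem 4.2.1 can be lowered. Our algorithms are polynomial only for fixed $\epsilon$, and it would be useful to make them polynomial in $1/\epsilon$. Finally, we ask whether the logarithm in Theorem 5.1 can be removed, so that the conditions of Hoffman and Seymour would describe the cycle cone of every mixed graph within an absolute constant.
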